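\documentclass[runningheads]{llncs}
\usepackage{fullpage}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\def\ZZ{\mathbb{Z}}
\def\RR{\mathbb{R}}
\def\KK{\mathbb{K}}
\def\R{\mathcal{R}}
\def\M{\mathcal{M}}
\def\sk{\mathsf{sk}}
\def\ex{\mathrm{ex}}
\def\ba{\mathbf{a}}
\def\bb{\mathbf{b}}
\def\bh{\mathbf{h}}
\def\bt{\mathbf{t}}
\def\bx{\mathbf{x}}
\def\bz{\mathbf{z}}
\def\BS{\mathbf{S}}
\def\RLWE{\textsf{RLWE}}
\def\MLWE{\textsf{MLWE}}
\def\RGSW{\textsf{RGSW}}

\begin{document}
\title{The Black-Box Cost of Format Conversions\\ in Homomorphic Linear Algebra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{ }
\institute{}
\maketitle

\begin{abstract}
Bae, Cheon, Hanrot, Park and Stehl\'e reduce encrypted matrix products to cleartext ones with the help of two format conversions. The first makes $n$ RLWE ciphertexts share their $a$-parts, using $2n\log_2 n$ key-switchings. The second transposes an encrypted $N\times N$ matrix, where $N$ is the ring degree, using $N-1$ key-switchings.

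We prove lower bounds for both. They apply to algorithms that work modulo an odd integer, call key-switching as a black box on a fixed sequence of non-degenerate keys, and combine the resulting $b$-parts by fixed linear maps. In this model, reducing the number of $a$-parts from $n$ to $m$ requires $(\kappa+1)n-2^\kappa m$ key-switchings, where $\kappa=\lceil\log_2(n/m)\rceil$, for every output format with linear decryption. A new algorithm attains this bound exactly when the inputs have distinct secrets, and up to an additive $n$ when they have a common secret. The leading constant of the known conversion can thus be halved, and no more. We also obtain the trade-off between cost and number of rounds. For transposition, $N-1$ key-switchings are necessary, and the cost is $\Theta(N^{1+1/k})$ if only $k$ automorphism keys may be applied to the data, for any constant $k\ge2$.

Finally, we show that the black-box restriction matters: for NTT-friendly moduli, shared-$a$ conversion can be done with $O(n)$ NTTs and $n(\log\log n)^{O(1)}$ pointwise ring operations.
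\end{abstract}

\noindent\textbf{Keywords:} Homomorphic encryption, key-switching, lower bounds, shared-$a$ ciphertexts, ciphertext transposition.

\section{Introduction}

A format conversion takes ciphertexts and returns ciphertexts for the same data, with a different decryption equation. Such conversions make it possible to apply the reductions from encrypted to cleartext linear algebra of Bae, Cheon, Hanrot, Park and Stehl\'e~\cite{BCHPS26} to ordinary CKKS ciphertexts~\cite{CKKS17}. We study the cost of the following two, for \RLWE\ ciphertexts of ring degree~$N$.
\begin{itemize}
\item[$\bullet$] \textbf{Shared-$s$ to shared-$a$ conversion.} The input consists of $n$ ciphertexts $(a_j,b_j)$ under a secret~$\sk$. The output consists of ciphertexts $(a',b'_j)$ for the same plaintexts, under secrets~$\sk'_j$, with a single~$a'$. This almost halves the size of the data, and removes most of the work on the $a$-parts in a subsequent matrix product. The direct method takes $n^2$ key-switchings and the recursive one takes $2n\log n$~\cite[Algorithms~1 and~2]{BCHPS26}. Converting back takes only~$n$.
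\item[$\bullet$] \textbf{Ciphertext matrix transposition.} The input consists of encryptions of the rows of an $N\times N$ matrix, and the output of encryptions of its columns. This is the main step in the reduction for products of two encrypted matrices. It can be done with $N-1$ key-switchings, each with its own automorphism key~\cite[Algorithm~4]{BCHPS26}. A lightweight variant stores three keys, from which it derives the others at a larger modulus.
\end{itemize}
These figures raise three questions. Is the logarithmic gap between entering and leaving the shared-$a$ format inherent? Can one transpose with fewer key-switchings? Can one transpose as quickly with a few keys, without deriving more?

\subsection{Key-switching as a black box}

The algorithms above have a common shape. They submit a ring element $\alpha$ to a switching key with one $a$-part and $w$ $b$-parts, and receive $h,\beta_0,\ldots,\beta_{w-1}$ such that
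\begin{equation}\label{eq:intro}
h\cdot t_j+\beta_j\approx\alpha\cdot f_j \bmod q,\qquad 0\le j<w\enspace.
\end{equation}
The $f_j$'s and $t_j$'s are the source and target secrets of the key. We count this call as $w$ key-switchings, one for each $b$-part of the key that is multiplied by~$\alpha$. The rest of the computation is linear, and its correctness follows from Equation~\eqref{eq:intro} alone.

We call such an algorithm a \emph{key-switching program} (Definition~\ref{def:program}). A program may use any number of auxiliary secrets and keys, and the sources may be any polynomials in the secrets. Arbitrary computations on the inputs and on the $h$'s are free. So are all fixed $\ZZ_q$-linear maps on the $\beta_j$'s, including automorphisms. We require $q$ to be odd and the keys to be \emph{sound}: a linear combination that cancels the targets of a key must also cancel the secret content of its sources. All the keys in the two conversions are sound. Without such a condition, a key could simply decrypt.

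\subsection{Contributions}

We determine the cost of both conversions in this model, up to the gaps visible in Table~\ref{tab:results}.

\paragraph{Shared-$a$ conversion.}
Write $(x)_+=\max(x,0)$. For integers $1\le m\le n$, let $\kappa=\lceil\log(n/m)\rceil$ and
\begin{equation}\label{eq:L}
L(n,m)=(\kappa+1)n-2^\kappa m=n-m+\sum_{i\ge0}(n-2^im)_+\enspace.
\end{equation}
We have $L(n,m)\ge n\log(n/m)$, with equality when $n/m$ is a power of two. Our main result is that a program which turns $n$ ciphertexts into an encryption with $m$ $a$-parts has cost at least $L(n,m)$. The output may be in any format whose decryption is linear in the secrets, so this is a general limit on compressing \RLWE\ ciphertexts by key-switching. If the calls are made in $\delta$ parallel rounds, the cost is also at least $\delta n((n/m)^{1/\delta}-1)$.

We give an algorithm that meets the first bound exactly for inputs under distinct secrets, and the second one whenever $(n/m)^{1/\delta}$ is an integer. For shared-$s$ inputs, it costs $n$ more. For example, with $n=2^{12}$ and $m=1$, it takes 13 key-switchings per ciphertext instead of 24, and 12 are necessary. Its keys are pseudorandom under RLWE.

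\paragraph{Transposition.}
Every program needs $N-1$ calls, whatever its keys. With $k$ automorphism keys, it needs $N^{1+1/k}/4$, which is tight up to a factor $O(k)$ for $k\ge2$. In particular, three automorphism keys applied directly to the data cannot match the lightweight algorithm of~\cite{BCHPS26}.

\paragraph{Limits of the model.}
Our bounds count key-switchings, and are not running-time bounds for arbitrary algorithms. To show the difference, we reorganize the products inside the key-switchings of the recursive conversion into rectangular matrix products. For NTT-friendly moduli, this takes $O(nN\log N)+nN(\log\log n)^{O(1)}$ modular operations, whereas the bound in~\cite[Theorem~1]{BCHPS26} is $O(nN\log n\log N)$. This last result is of theoretical interest only.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|c|c|}
\hline
Task & \cite{BCHPS26} & Lower bound & Upper bound & Theorems\\ \hline
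Shared-$s$ to shared-$a$, $n=2^\kappa$ & $2n\log n$ & $n\log n$ & $n\log n+n$ & \ref{th:main}, \ref{th:upper}\\ \hline
Same, in $\delta$ rounds, $n=B^\delta$ & $n^2$ if $\delta=1$ & $\delta n(B-1)$ & $\delta n(B-1)+n$ & \ref{th:rounds}, \ref{th:upper}\\ \hline
Distinct secrets, to $m$ $a$-parts & -- & $L(n,m)$ & $L(n,m)$ & \ref{th:main}, \ref{th:upper}\\ \hline\hline
Transposition, any keys & $N-1$ & $N-1$ & $N-1$ & \ref{th:transpose}\\ \hline
Same, $k\ge2$ automorphism keys & -- & $N^{1+1/k}/4$ & $(k+1)N\lceil N^{1/k}\rceil$ & \ref{th:keys}\\ \hline
Same, power-of-two rotation keys & -- & $(N/4)\log(N/2)$ & $(N/2)\log N$ & \ref{th:keys}\\ \hline
\end{tabular}
\smallskip
\caption{Costs of key-switching programs. The last row includes the conjugation key.}
\label{tab:results}
\end{table}

\subsection{Technical overview}

In this overview, we treat ring elements as scalars and take $m=1$.

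\medskip\noindent
{\bf Reading a conversion backwards.}
Each $a$-part masks some of the plaintexts. Given a linear combination $\bx$ of the plaintexts, consider the secret by which this $a$-part is multiplied when decrypting that combination. This defines a linear map from combinations to secrets. The output $a'$ gives one map of rank~$n$, and the inputs give $n$ maps of rank one.

Read backwards, a program builds the latter from the former. It maintains a vector space $\M$ of maps. A call of width $w$ picks a map of rank at most $w$ in~$\M$, and adds to $\M$ a map that vanishes on its kernel. This kernel condition comes from soundness.

\medskip\noindent
{\bf Cancellations.}
The recursive conversion of~\cite{BCHPS26} splits a block of plaintexts into halves, with one call for each half. One call is enough, as the second half is the difference between the whole and the first half. This saves a factor two. It also shows that counting along a recursion tree does not give a lower bound: we must control all the low-rank maps that cancellations can create in~$\M$.

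\medskip\noindent
{\bf The excess.}
For this purpose, we use the quantity
\[
\ex_\M(r)=\max_Z\big(\dim Z-r\cdot\dim\M|_Z\big)\enspace,
\]
where $Z$ ranges over subspaces of combinations. It is positive when some part of the data has more than $r$ plaintexts per $a$-part. For $r\ge1$, it must decrease from $(n-r)_+$ to~$0$. A call of width $w$ decreases it by at most $(w-r)_+-(w-2r)_+$. Over $r=1,2,4,\ldots$, these losses add up to exactly $w-1$, which leads to $L(n,1)$.

\medskip\noindent
{\bf Transposition.}
Here we work slot by slot. For each pair of slots $(u,v)$, one coordinate of the matrix has to pass from the $u$-th slot of the secret to the $v$-th. An automorphism key allows steps along one generator of a Cayley graph. As the Galois group is abelian, $k$ generators always leave a sparse cut, and cancellations do not help to cross it.

\subsection{Related works}

The two conversions first appeared in~\cite{BCHPS24} and~\cite{Park25}. The shared-$a$ format goes back to~\cite{PVW08}, and underlies the high-rate homomorphic schemes of~\cite{BDGM19,GH19}. Later reductions for encrypted matrix products~\cite{CKL25,GL25} address batches of smaller matrices. We are not aware of an earlier lower bound for either conversion. The closest result that we know of is by Bkakria, Mbodj, Omar and Yaich~\cite{BMOY26}, who study the number of rotations in homomorphic prefix scans and its dependence on the number of rotation keys.

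Our model is in the spirit of symbolic lower bounds for cryptographic protocols, such as that of~\cite{MP04} for multicast key distribution. Several of our tools are classical. Reversing a linear program is the transposition principle (see~\cite{BLS03}). The excess is a weighted form of the deficiency of a shrunk subspace, from the theory of non-commutative rank~\cite{FR04}. The sparse cut reflects the poor expansion of abelian Cayley graphs (see~\cite{FMT06}). Our merging step is a multi-secret version of the CMux gate of~\cite{CGGI20}.

\section{Preliminaries}

Logarithms are in base two. Throughout, $N\ge4$ is a power of two and $q\ge3$ is odd. We write $\R_q=\ZZ_q[X]/(X^N+1)$ and identify its elements with their coefficient vectors. For $y\in\RR/\ZZ$, the distance from $y$ to $0$ is denoted by~$\|y\|$.

\subsection{Slots and automorphisms}

Let $G=(\ZZ/2N\ZZ)^\times=\{\pm5^e:0\le e<N/2\}$. To $g\in G$ corresponds the automorphism $\sigma_g:X\mapsto X^g$. Fix a prime factor of~$q$, an algebraic closure $\KK$ of the corresponding prime field, and $\zeta\in\KK$ of order~$2N$. The \emph{slots} of $a\in\R_q$ are the values $a(\zeta^v)\in\KK$ for $v\in G$. They identify $\KK[X]/(X^N+1)$ with~$\KK^G$, and we let $\epsilon_v$ be the element whose $v$-th slot is $1$ and whose other slots are~$0$. Slots serve only in the analysis, and we assume nothing about how messages are encoded.

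\subsection{Key-switching with a shared $a$-part}\label{sec:ks}

Let $p\ge q$ be an auxiliary modulus. A switching key with sources $(f_j)_{j<w}$ and small targets $(t_j)_{j<w}$ consists of a uniform $\hat a\in\R_{pq}$ and of
\[
\hat b_j=-\hat a\cdot t_j+e_j+p\cdot f_j\bmod pq,\qquad 0\le j<w\enspace,
\]
where the $e_j$'s are small. Given $\alpha\in\R_q$, lifted with coefficients in $(-q/2,q/2]$, one computes $h=\lfloor\alpha\hat a/p\rceil$ and $\beta_j=\lfloor\alpha\hat b_j/p\rceil$ modulo~$q$. Then $ht_j+\beta_j-\alpha f_j$ is, modulo~$q$, the sum of $\alpha e_j/p$, of a rounding error multiplied by~$t_j$, and of another rounding error. Equation~\eqref{eq:intro} thus holds with an error of infinity norm at most
\begin{equation}\label{eq:error}
(\|e_j\|_1+\|t_j\|_1+1)/2\enspace.
\end{equation}
The RLWE assumption~\cite{SSTX09,LPR10} states that, for a random small~$t$, polynomially many pairs $(\hat a,-\hat at+e)$ with fresh $\hat a$ and $e$ are computationally indistinguishable from uniform.

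\section{Key-switching programs}

We now define the model, and turn a program into a sequence of operations on a space of linear maps.

\subsection{The model}

We drop the error terms and treat the secrets as unknowns. Let $\bz$ be a list of indeterminates, which stand for the coefficients of finitely many ring elements called \emph{base secrets}. An element of $\R_q[\bz]$ is \emph{linear} if it is homogeneous of degree one in~$\bz$.

A \emph{format} is a matrix $\BS$ whose entries are linear forms in $\bz$ over~$\ZZ_q$. A ciphertext in this format is a pair of vectors $(\ba,\bb)$, and it decrypts to $\BS\ba+\bb$. We say that the format has $m$ $a$-parts if $\BS$ has at most $mN$ columns. All the \RLWE, \MLWE\ and shared-$a$ matrix formats of~\cite{BCHPS26} can be written in this way, by listing the matrix entries in a single vector.

\begin{definition}\label{def:key}
A \emph{key} of width $w\ge1$ is a list $(f_j,\bt_j)_{0\le j<w}$, where $f_j\in\R_q[\bz]$ and $\bt_j\in\R_q[\bz]^\rho$ has linear entries, for some $\rho\ge1$. A \emph{call} to this key with argument $\alpha$ returns an arbitrary $\bh\in\R_q^\rho$ and
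\[
\beta_j=\alpha\cdot f_j-\langle\bh,\bt_j\rangle,\qquad0\le j<w\enspace.
\]
The key is \emph{sound} if, for all $v\in G$ and all $\lambda_0,\ldots,\lambda_{w-1}\in\KK$ such that $\sum_j\lambda_j\bt_j(\zeta^v)=\mathbf 0$, the polynomial $\sum_j\lambda_jf_j(\zeta^v)\in\KK[\bz]$ is constant.
\end{definition}

The case $\rho>1$ accounts for \MLWE\ targets. A key whose targets are distinct base secrets, or automorphic images of distinct base secrets, is sound whatever its sources.

\begin{definition}\label{def:program}
A \emph{(key-switching) program} takes $(\ba,\bb)$ as input and makes calls to a fixed sequence of sound keys, possibly with repetitions. The calls are grouped in consecutive \emph{rounds}. The argument of each call is the sum of
\begin{itemize}
\item[$\bullet$] an arbitrary $\R_q$-valued function of $(\ba,\bb)$ and of the $\bh$'s from earlier rounds, and
\item[$\bullet$] a fixed $\ZZ_q$-linear function of the coefficients of the $\beta_j$'s from earlier rounds.
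\end{itemize}
The output $(\ba',\bb')$ is formed in the same manner from all the rounds. The program \emph{converts} $\BS$ to $\BS'$ if $\BS'\ba'+\bb'=\BS\ba+\bb$ holds as an identity in~$\bz$, for all inputs and all values of the $\bh$'s. Its \emph{cost} is the sum of the widths of its calls.
\end{definition}

The direct conversion of~\cite{BCHPS26} has one round of $n$ calls of width~$n$. The recursive one has $\log n$ rounds, of which the $\ell$-th consists of $2n/2^\ell$ calls of width~$2^\ell$. Gadget decomposition, hoisting and delayed rounding~\cite{HS18,BMTH21} change how calls are implemented, but not their widths. An external product with a fixed \RGSW\ ciphertext amounts to two calls.

Soundness cannot be omitted. The key with $t_0=t_1=f_0=\sk$ and $f_1=0$ gives $\beta_0-\beta_1=\alpha\cdot\sk$, so it removes all the $a$-parts at cost~$2n$. It also reveals~$\sk$. We do not claim that every unsound key is insecure, as errors may hide a relation with large coefficients. The model also leaves out changes of the ciphertext modulus, keys that depend on the input, and products of the $\beta_j$'s by data-dependent values, as in bootstrapping.

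\subsection{Reading a program backwards}

Consider formats with $\nu$ rows. Let $V=\KK^\nu$, viewed as row vectors, and let $W$ be the space of linear forms in $\bz$ over~$\KK$. The \emph{mask space} $\M(\BS)$ is the space of the linear maps $\bx\mapsto\bx\BS\ba$ from $V$ to~$W$, where $\ba$ ranges over vectors with entries in~$\KK$. Its dimension is at most the number of columns of~$\BS$. We write $P^{[i]}$ for the part of $P$ of degree $i$ in~$\bz$, and we add an index $c$ to the objects attached to a call~$c$.

\begin{lemma}\label{le:reverse}
Consider a program that converts $\BS$ to~$\BS'$. There are linear forms $\lambda_{c,v,j}$ on $V$ such that the maps
\[
F_{c,v}(\bx)=\sum_j\lambda_{c,v,j}(\bx)\,f^{[1]}_{c,j}(\zeta^v)\in W
\quad\text{and}\quad
T_{c,v}(\bx)=\sum_j\lambda_{c,v,j}(\bx)\,\bt_{c,j}(\zeta^v)\in W^{\rho_c}\enspace,
\]
defined for each call $c$ and each $v\in G$, have the following properties.
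\begin{enumerate}
\item Each component of $T_{c,v}$ is in the span of $\M(\BS')$ and of the $F_{c',v'}$'s with $c'$ in a later round than~$c$.
\item The space $\M(\BS)$ is contained in the span of $\M(\BS')$ and of all the $F_{c,v}$'s.
\end{enumerate}
\end{lemma}

\begin{proof}
We first isolate the terms of degree one. Set $\gamma_{c,j}=\alpha_c^{[0]}f_{c,j}^{[1]}-\langle\bh_c,\bt_{c,j}\rangle$. Then
\[
\beta_{c,j}^{[0]}=\alpha_c^{[0]}f_{c,j}^{[0]}\qquad\text{and}\qquad\beta_{c,j}^{[1]}=\gamma_{c,j}+\alpha_c^{[1]}f_{c,j}^{[0]}\enspace,
\]
and $\alpha_c^{[1]}$ is a fixed linear function of the earlier $\beta^{[1]}$'s. By induction on the rounds, $\alpha_c^{[0]}$ depends only on the input and on the $\bh$'s from earlier rounds, and each $\beta^{[1]}_{c,j}$ is a fixed linear function of the coefficients of the $\gamma$'s. The degree-one part of the correctness identity is therefore
\begin{equation}\label{eq:first}
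\BS\ba-\BS'\ba'^{[0]}=\Gamma\big((\gamma_{c,j})_{c,j}\big)\enspace,
\end{equation}
where $\Gamma$ is a fixed matrix over~$\ZZ_q$.

Next, we remove the non-linear computations. Let $\mathbf y$ list the coordinates of $\ba$ and of all the $\bh_c$'s, and set $\bb=\mathbf 0$. Replace each function $\psi(\mathbf y)$ by $\sum_iy_i(\psi(\mathbf u_i)-\psi(\mathbf 0))$, where the $\mathbf u_i$'s are the unit vectors. This operation commutes with fixed linear maps, leaves $\ba$ and the $\bh_c$'s unchanged, and creates no dependence on a coordinate that $\psi$ ignores. We may thus assume in Equation~\eqref{eq:first} that $\ba'^{[0]}$ and the $\alpha_c^{[0]}$'s are linear in~$\mathbf y$. Both sides are then linear in $\mathbf y$ with the same coefficients, so the equation also holds for $\mathbf y$ with entries in~$\KK$.

Over $\KK$, the coefficients of a ring element are linear combinations of its slots. Hence the product of $\bx$ with the right-hand side of Equation~\eqref{eq:first} has the form $\sum_{c,v,j}\lambda_{c,v,j}(\bx)\gamma_{c,j}(\zeta^v)$. This defines the $\lambda_{c,v,j}$'s and gives
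\[
\bx\BS\ba-\bx\BS'\ba'^{[0]}=\sum_{c,v}\Big(\alpha_c^{[0]}(\zeta^v)\,F_{c,v}(\bx)-\big\langle\bh_c(\zeta^v),T_{c,v}(\bx)\big\rangle\Big)\enspace.
\]
Take $\ba=\mathbf 0$, set one entry of one $\bh_c(\zeta^v)$ to~$1$, and set all other slots of the $\bh$'s to~$0$. Then $\alpha_{c'}^{[0]}=0$ unless $c'$ is in a later round than~$c$, which gives the first property. For the second, set all the $\bh$'s to zero and let $\ba$ vary.
\qed
\end{proof}

Let $\M$ be a space of linear maps from $V$ to~$W$. A \emph{move of weight $w$} for $\M$ is a pair $(K,F)$, where $K\subseteq V$ has codimension at most $w$ and is an intersection of kernels of elements of~$\M$, and where $F:V\to W$ is linear and vanishes on~$K$. Playing the move replaces $\M$ by $\M+\KK F$. A move for $\M$ is also a move for any larger space.

\begin{lemma}\label{le:moves}
Consider a program of cost $C$ with $\delta$ rounds that converts $\BS$ to~$\BS'$. There are spaces
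\[
\M(\BS')=\M_0\subseteq\M_1\subseteq\cdots\subseteq\M_\delta,\qquad\text{with }\ \M(\BS)\subseteq\M_\delta\enspace,
\]
such that $\M_{\tau+1}$ is obtained by playing a list of moves for~$\M_\tau$. Each call of width $w$ gives $N$ moves of weight~$w$, so that the total weight is~$NC$.
\end{lemma}

\begin{proof}
Take the rounds in reverse order, and play $(\ker T_{c,v},F_{c,v})$ for all calls $c$ of the round and all $v\in G$. The rank of $T_{c,v}$ is at most the width of~$c$, and its components are in the current space by Lemma~\ref{le:reverse}. By soundness, $T_{c,v}(\bx)=\mathbf 0$ implies $F_{c,v}(\bx)=0$.
\qed
\end{proof}

\section{Conversion to the shared-$a$ format}

In this section, $\BS$ is the format of $n$ \RLWE\ ciphertexts under base secrets $\sk_0,\ldots,\sk_{n-1}$, which may or may not be distinct. The format $\BS'$ is any format with $m$ $a$-parts, where $1\le m\le n$. We set $\nu=nN$ and $\mu=mN$.

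\subsection{The lower bound}

For a subspace $Z\subseteq V$, let $\M|_Z$ be the space of restrictions to $Z$ of the elements of~$\M$. For a real $r\ge0$, the \emph{excess} of $\M$ is
\[
\ex_\M(r)=\max_{Z\subseteq V}\big(\dim Z-r\cdot\dim\M|_Z\big)\enspace.
\]
A subspace that attains the maximum is called \emph{$r$-optimal}. We bound the excess at both ends of the process, and then its variation during a move.

\begin{lemma}\label{le:ends}
We have $\ex_{\M(\BS')}(r)\ge(\nu-r\mu)_+$. If $\M\supseteq\M(\BS)$, then $\dim\M|_Z\ge\dim Z$ for all~$Z$, and hence $\ex_\M(r)\le\nu(1-r)_+$.
\end{lemma}

\begin{proof}
For the first claim, take $Z=V$ and $Z=\{\mathbf 0\}$. For the second, let $\ba_{j,v}$ have $\epsilon_v$ as its $j$-th block and zeros elsewhere, and set $\xi_{j,v}(\bx)=\bx\ba_{j,v}$. The $\xi_{j,v}$'s form a basis of the dual of~$V$. As $\sk_j\cdot\epsilon_v=\sk_j(\zeta^v)\cdot\epsilon_v$, the space $\M(\BS)$ contains the maps $\xi_{j,v}\cdot\sk_j(\zeta^v)$, and $\sk_j(\zeta^v)\in W$ is non-zero. Choose $\dim Z$ of the $\xi_{j,v}$'s that are independent on~$Z$. Evaluating on the dual basis of $Z$ shows that the corresponding maps are independent on~$Z$.
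\qed
\end{proof}

\begin{lemma}\label{le:step}
Let $(K,F)$ be a move of weight $w$ for~$\M$, and let $\M'=\M+\KK F$. Then
\[
\ex_\M(r)-\ex_{\M'}(r)\ \le\ \min\big(r,(w-r)_+\big)\ =\ (w-r)_+-(w-2r)_+\enspace.
\]
Moreover, if $w<r$, then $F$ vanishes on every subspace that is $r$-optimal for~$\M$.
\end{lemma}

\begin{proof}
Let $Z$ be $r$-optimal for $\M$ and let $D=\dim\M|_Z$. As $\dim\M'|_Z\le D+1$, the excess decreases by at most~$r$. If $Z\subseteq K$, then $F$ vanishes on $Z$ and the excess does not decrease.

Assume now that $Z\not\subseteq K$, and let $Z'=Z\cap K$. By the definition of~$K$, some element of $\M$ vanishes on $Z'$ but not on~$Z$. The restriction map from $\M|_Z$ onto $\M|_{Z'}$ thus has a non-zero kernel. Since $F$ vanishes on~$Z'$, we obtain
\[
\dim\M'|_{Z'}=\dim\M|_{Z'}\le D-1\qquad\text{and}\qquad\dim Z'\ge\dim Z-w\enspace.
\]
Using $Z'$, we see that both $\ex_{\M'}(r)$ and $\ex_\M(r)$ are at least $\ex_\M(r)+r-w$. The first fact completes the proof of the inequality. The second shows that this case only occurs when $w\ge r$.
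\qed
\end{proof}

\begin{theorem}\label{th:main}
Let $q$ be odd and $1\le m\le n$. A key-switching program that converts $n$ \RLWE\ ciphertexts, each under a base secret, to a format with $m$ $a$-parts has cost at least $L(n,m)$.
\end{theorem}

\begin{proof}
Play the moves of Lemma~\ref{le:moves} one at a time, and let $w_1,\ldots,w_M\ge1$ be their weights. The dimension of the space starts at $\mu$ or less, ends at $\nu$ or more, and grows by at most one per move. Hence $M\ge\nu-\mu$. For each integer $i\ge0$, Lemmas~\ref{le:ends} and~\ref{le:step} with $r=2^i$ give
\[
(\nu-2^i\mu)_+\ \le\ \sum_{1\le\ell\le M}\Big((w_\ell-2^i)_+-(w_\ell-2^{i+1})_+\Big)\enspace.
\]
When we sum over~$i$, the right-hand side telescopes to $\sum_\ell(w_\ell-1)=NC-M$. By Equation~\eqref{eq:L},
\[
NC\ \ge\ \nu-\mu+\sum_{i\ge0}(\nu-2^i\mu)_+\ =\ N\cdot L(n,m)\enspace,
\]
as claimed.
\qed
\end{proof}

Consider a $d\times d'$ matrix with $N|d$, given as $n=dd'/N$ ciphertexts. The structured-$\mathbf S$ shared-$a$ format of~\cite{BCHPS26} has $d'$ $a$-parts, and the structured-$\mathbf A$ one has $d/N$. Reaching them costs at least $n\log(d/N)$ and $n\log d'$, respectively. These are the two logarithmic factors in~\cite[Table~3]{BCHPS26}, and a program cannot avoid them even by treating the whole matrix at once. Applying a fixed invertible linear map to the plaintexts does not help either, as it can be absorbed in~$\BS'$.

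\subsection{Programs with few rounds}

When the moves of a round are played together, the second part of Lemma~\ref{le:step} gives a stronger constraint.

\begin{theorem}\label{th:rounds}
Under the assumptions of Theorem~\ref{th:main}, a program with $\delta\ge1$ rounds has cost at least $\delta n\big((n/m)^{1/\delta}-1\big)$.
\end{theorem}

\begin{proof}
Let $B=(n/m)^{1/\delta}$, and write $\ex_\tau$ for the excess of the space $\M_\tau$ of Lemma~\ref{le:moves}. A move does not change the common kernel of the elements of the space. This kernel is zero for $\M_\delta$ by Lemma~\ref{le:ends}, hence for every~$\M_\tau$. It follows that $\ex_\tau(r)=0$ for $r\ge\nu$. We also have $\ex_\tau(0)=\nu$.

For each $r>0$, choose a subspace $Z$ that is $r$-optimal for~$\M_\tau$, and set $D_\tau(r)=\dim\M_\tau|_Z$. The function $\ex_\tau$ is the maximum of finitely many affine functions, and its derivative is $-D_\tau(r)$ except at finitely many points. Let $H_\tau(r)$ be the number of moves of weight at least $r$ between $\M_\tau$ and~$\M_{\tau+1}$. We have
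\begin{equation}\label{eq:integrals}
\int_0^\infty D_\tau(r)\,dr=\nu\qquad\text{and}\qquad\sum_{0\le\tau<\delta}\int_0^\infty H_\tau(r)\,dr=NC\enspace.
\end{equation}

By Lemma~\ref{le:step}, the maps added by moves of weight below $r$ vanish on~$Z$. Hence $\dim\M_{\tau+1}|_Z\le D_\tau(r)+H_\tau(r)$. As $\dim Z=\ex_\tau(r)+rD_\tau(r)$, this gives
\[
\ex_{\tau+1}(r/B)-\ex_\tau(r)\ \ge\ \frac rB\Big((B-1)D_\tau(r)-H_\tau(r)\Big)\enspace.
\]
Fix $y>0$, take $r=y/B^\tau$, and sum over $0\le\tau<\delta$. The left-hand side becomes $\ex_\delta(ym/n)-\ex_0(y)$. By Lemma~\ref{le:ends}, the first term is at most $(\nu-y\mu)_+$ and the second is at least $(\nu-y\mu)_+$. After multiplying by $B/y$, we obtain
\[
\sum_{0\le\tau<\delta}B^{-\tau}\Big((B-1)D_\tau(y/B^\tau)-H_\tau(y/B^\tau)\Big)\ \le\ 0\enspace.
\]
Integrating over $y>0$ and using Equation~\eqref{eq:integrals} yields $\delta(B-1)\nu\le NC$.
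\qed
\end{proof}

In particular, the direct conversion of~\cite{BCHPS26} is within an additive $n$ of the best one-round program.

\subsection{A matching algorithm}

Algorithm~\ref{alg:merge} merges $B$ groups of shared-$a$ ciphertexts with $B-1$ calls. It leaves the secrets unchanged, which allows it to start from the $a$-part of the first group and to submit only differences of $a$-parts.

\begin{algorithm}[H]
\caption{\label{alg:merge}Merging shared-$a$ groups.}
\begin{algorithmic}[1]
\REQUIRE A partition $J=J_0\cup\cdots\cup J_{B-1}$, and groups $(a_i,(b_j)_{j\in J_i})$ for $0\le i<B$, under distinct secrets $(\sk'_j)_{j\in J}$.
\REQUIRE For $1\le i<B$, a key $\mathsf{mk}_i$ with targets $(\sk'_j)_{j\in J}$, and with sources $f_j=\sk'_j$ if $j\in J_i$ and $f_j=0$ otherwise.
\ENSURE $(a',(b'_j)_{j\in J})$ such that $a'\cdot\sk'_j+b'_j\approx a_i\cdot\sk'_j+b_j\bmod q$ for all $i$ and all $j\in J_i$.
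\STATE $a'\gets a_0$; \ $(b'_j)_{j\in J}\gets(b_j)_{j\in J}$;
\FOR{$i=1$ to $B-1$}
\STATE $(h,(\beta_j)_{j\in J})\gets$ call to $\mathsf{mk}_i$ with argument $a_i-a_0$;
\STATE $a'\gets a'+h$; \ $(b'_j)_{j\in J}\gets(b'_j+\beta_j)_{j\in J}$;
\ENDFOR
\RETURN $(a',(b'_j)_{j\in J})$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
Let $1\le m\le n$. For inputs under distinct base secrets, there is a program of cost $L(n,m)$ that converts $n$ ciphertexts to $m$ shared-$a$ groups. If $n=mB^\delta$ with integers $B\ge2$ and $\delta\ge1$, there is also one with $\delta$ rounds and cost $\delta n(B-1)$. For shared-$s$ inputs, the same holds with both costs increased by~$n$.
\end{theorem}

\begin{proof}
In Algorithm~\ref{alg:merge}, the quantity $a'\sk'_j+b'_j$ starts at $a_0\sk'_j+b_j$. The $i$-th iteration adds $(a_i-a_0)\sk'_j$ to it if $j\in J_i$, and nothing otherwise. The output is therefore as specified. The keys are sound, the calls form one round, and the cost is $(B-1)|J|$.

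For the first claim, we may assume $n>m$. Take $m$ perfect binary trees of depth~$\kappa$, and delete $2^\kappa m-n$ of their $2^{\kappa-1}m$ pairs of sibling leaves. The resulting forest has $n$ leaves, of which $2^\kappa m-n$ are at depth $\kappa-1$ and the others at depth~$\kappa$. Place the ciphertexts at the leaves and apply Algorithm~\ref{alg:merge} with $B=2$ at each internal node. The cost is the sum of the depths of the leaves, namely $\kappa n-(2^\kappa m-n)=L(n,m)$. For the second claim, use $m$ perfect $B$-ary trees of depth~$\delta$.

Assume now that all inputs are under~$\sk$. In the binary case, first switch the $j$-th ciphertext from $\sk$ to~$\sk'_j$, for a total cost of~$n$. In the $B$-ary case, replace the first round by the direct conversion of~\cite{BCHPS26} on each group $J$ of $B$ ciphertexts. That is, for each $i\in J$, submit $a_i$ to the key with targets $(\sk'_j)_{j\in J}$ whose only non-zero source is $f_i=\sk$. The new $a$-part is the sum of the $h$'s, and the $\beta_j$'s are added to~$b_j$. This round costs $nB$ instead of $n(B-1)$.
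\qed
\end{proof}

\subsubsection{Error and security.}
Consider the binary program for shared-$s$ inputs, implemented as in Section~\ref{sec:ks}. Each ciphertext is involved in at most $\kappa+1$ calls, and each of them adds an error bounded by Equation~\eqref{eq:error}. No level is consumed. Although $\sk'_j$ is both a source and a target, no circular security assumption is needed.

\begin{lemma}
Assume RLWE modulo~$pq$, and let $\sk$ and the $\sk'_j$'s be independent. Then the keys of this program are jointly indistinguishable from uniform, even given~$\sk$.
\end{lemma}

\begin{proof}
The secret $\sk'_j$ occurs only in $b$-parts of which it is the target, and in at most one per key. In a merging key, this $b$-part equals $-(\hat a-\eta p)\sk'_j+e$ for a public $\eta\in\{0,1\}$. In the initial key, it equals $-\hat a\,\sk'_j+e+p\cdot\sk$. Given RLWE samples for~$\sk'_j$, one obtains the former by adding $\eta p$ to the $a$-part of a sample, and the latter by adding $p\cdot\sk$ to its $b$-part. Both operations preserve uniformity. The other $b$-parts can be generated without~$\sk'_j$. A hybrid argument over $j$ gives the result.
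\qed
\end{proof}

\subsubsection{Key size.}
For $n=2^\kappa$ and $m=1$, these keys have $n\log n+n$ $b$-parts, against $O(n)$ in~\cite{BCHPS26}. Linear size can be restored without changing the leading term of the cost. Cut the tree at depths $0,1,2,4,8,\ldots,\kappa$. Between consecutive cuts $i<i'$, let all the subtrees rooted at depth $i$ use the same fresh list of $n/2^i$ secrets, and hence the same keys. Each group at depth $i'$ is switched to its portion of that list by one call. These levels use $(i'-i+1)n/2^i$ $b$-parts, which sums to $O(n)$ over all cuts. Each cut adds $n$ to the cost, which becomes $n\log n+O(n\log\log n)$.

\subsection{Opening the black box}

With key-switching implemented as in Section~\ref{sec:ks}, Theorem~\ref{th:main} forces $n\log n$ ring products when $m=1$. An algorithm that mixes the products of different calls can do with fewer. We use Coppersmith's theorem~\cite{Cop82}, with the operation count given in~\cite{Wil14}: over a finite field of odd order, a $P\times Q$ matrix and a $Q\times P$ matrix with $Q\le P^{1/10}$ can be multiplied with $P^2(\log P)^{O(1)}$ arithmetic operations, additions included.

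\begin{theorem}\label{th:open}
Let $n=2^\kappa\ge4$ and $p\ge q$. Assume that $pq$ is a product of $O(1)$ distinct primes that are $1$ modulo~$2N$. With the keys of~\cite[Algorithm~2]{BCHPS26}, shared-$s$ to shared-$a$ conversion can be done with $O(n)$ NTTs and roundings of ring elements, and $nN(\log\log n)^{O(1)}$ further operations modulo these primes.
\end{theorem}

\begin{proof}
That algorithm computes intermediate $a$-parts $a^{(\ell)}_i$, for $0\le\ell\le\kappa$ and $0\le i<n/2^\ell$. They do not depend on the $b$-parts, and take $O(n)$ ring products and roundings in total. It outputs $b'_j=b_j+\sum_{1\le\ell\le\kappa}\lfloor c_{\ell,j}/p\rceil$, with
\[
c_{\ell,j}=\sum_{\eta\in\{0,1\}}a^{(\ell-1)}_{2\lfloor j/2^\ell\rfloor+\eta}\cdot\hat b^{(\ell)}_{\eta,\,j\bmod2^\ell}\ \bmod pq\enspace,
\]
where the $\hat b$'s are the $O(n)$ $b$-parts of the keys. Rounding only the sum $c_j=\sum_\ell c_{\ell,j}$, as in~\cite{BMTH21}, changes each output coefficient by at most $(\kappa+1)/2$. After $O(n)$ NTTs, it remains to compute $(c_j)_j$ in each of $O(N)$ prime fields.

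Let $t=\lceil10\log(2\kappa)\rceil$. We may assume $2t\le\kappa$, as $n$ is bounded otherwise. The terms with $\ell<t$ or $\ell>\kappa-t$ are computed directly, with $O(nt)$ operations. For the others, write $j=j_0+2^tj_1+2^{\kappa-t}j_2$ with $0\le j_0,j_2<2^t$ and $0\le j_1<2^{\kappa-2t}$. When $t\le\ell\le\kappa-t$, the index $\lfloor j/2^\ell\rfloor$ does not depend on~$j_0$, and $j\bmod2^\ell$ does not depend on~$j_2$. For fixed~$j_1$, the sum of these terms is thus the entry $(j_2,j_0)$ of a matrix product whose inner index is $(\ell,\eta)$. Its outer dimensions are~$2^t$, and its inner dimension is at most $2\kappa\le2^{t/10}$. By Coppersmith's theorem, the $n/2^{2t}$ products take $nt^{O(1)}$ operations in total.
\qed
\end{proof}

Delayed rounding alone already gives $O(nN\log(nN))$ operations. The point of Theorem~\ref{th:open} is that even the $n\log n$ pointwise products can be avoided outside of the model.

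\section{Ciphertext matrix transposition}

We represent an $N\times N$ matrix by $\sum_{i,j}M_{i,j}Y^iX^j$, modulo $X^N+1$ and $Y^N+1$. Row-wise encryption under $\sk$ is the format $\BS$ that maps $A(Y,X)$ to $A\cdot\sk(X)$, and column-wise encryption is the format $\BS'$ that maps it to $A\cdot\sk(Y)$. A \emph{transposition program} converts $\BS$ to~$\BS'$.

Let $\xi_{u,v}(\bx)$ be the product of $\bx$ with the coefficient vector of $\epsilon_u(Y)\epsilon_v(X)$. The $\xi_{u,v}$'s form a basis of the dual of~$V$, and
\begin{equation}\label{eq:spaces}
\M(\BS)=\mathrm{span}\{\xi_{u,v}\cdot\sk(\zeta^v)\}_{u,v\in G}\enspace,\qquad
\M(\BS')=\mathrm{span}\{\xi_{u,v}\cdot\sk(\zeta^u)\}_{u,v\in G}\enspace.
\end{equation}
Note also that the slots of all the base secrets form a basis of~$W$.

\subsection{Arbitrary keys}

The algorithm of~\cite{Park25,BCHPS26} obtains the columns $P'_j$ from the rows $P_i$ by evaluating the trace identity
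\begin{equation}\label{eq:trace}
P'_j=\sum_{g\in G}X^{-jg}\cdot\sigma_g\Big(N^{-1}\sum_{0\le i<N}\sigma_g^{-1}(X^i)\cdot P_i\Big)\bmod q\enspace.
\end{equation}
The inner sums do not depend on~$j$, so this takes one key-switching for each $g\ne1$.

\begin{theorem}\label{th:transpose}
For odd~$q$, every transposition program makes at least $N-1$ calls. The minimal cost is therefore exactly $N-1$.
\end{theorem}

\begin{proof}
The maps $\xi_{u,v}\cdot\sk(\zeta^{v'})$ for $u,v,v'\in G$ are linearly independent. By Equation~\eqref{eq:spaces}, the dimension of $\M(\BS)+\M(\BS')$ exceeds that of $\M(\BS')$ by $N^2-N$. By Lemma~\ref{le:moves}, each call increases the dimension by at most~$N$.
\qed
\end{proof}

\subsection{Few automorphism keys}

We say that a key has \emph{shift} $g\in G$ if it has width one, source $\sigma_{gg'}(s)$ and target $\sigma_{g'}(s')$, for some $g'\in G$ and base secrets $s,s'$. The usual automorphism key for $\sigma_g$ has shift~$g$, and so do its images under automorphisms. A key between two base secrets has shift~$1$.

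\begin{lemma}\label{le:cut}
Consider a transposition program in which each call $c$ uses a key with some shift~$g_c$. For every non-zero homomorphism $\theta:G\to\RR/\ZZ$, we have $\sum_c\|\theta(g_c)\|\ge N/4$.
\end{lemma}

\begin{proof}
For $y\in\RR/\ZZ$, let $U=\theta^{-1}(y+[0,1/2))$. The image of $\theta$ is a non-trivial $2$-group, so it contains~$1/2$, and $|U|=N/2$. Let $\pi$ be the projection of $W$ that keeps the slots of the base secrets with index in $U$ and sends the others to zero. We play the moves of Lemma~\ref{le:moves} and track the subspace
\[
Z=\bigcap_{F\in\M}\ker(\pi\circ F)\enspace.
\]
By Equation~\eqref{eq:spaces}, it is initially defined by $\xi_{u,v}=0$ for $u\in U$, and has dimension $N^2/2$. At the end, it also satisfies $\xi_{u,v}=0$ for $v\in U$, and has dimension at most $N^2/4$.

By Lemma~\ref{le:reverse}, the $N$ moves of a call $c$ can be indexed by $v\in G$ so that the $v$-th one adds a map $\lambda\cdot s(\zeta^{g_cv})$ to a space that already contains $\lambda\cdot s'(\zeta^v)$. Here $\lambda$ is a linear form on $V$ that depends on the move. If $g_cv\notin U$, then $\pi$ sends the new map to zero. If $v\in U$, then $\lambda$ already vanishes on~$Z$. In both cases $Z$ is unchanged, and otherwise its dimension drops by at most one. Hence
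\[
\sum_c\big|\{v\in G:\ v\notin U,\ g_cv\in U\}\big|\ \ge\ N^2/4\enspace.
\]
For uniform~$y$, a given $v$ belongs to the set attached to $c$ with probability $\|\theta(g_c)\|$. Taking expectations gives the result.
\qed
\end{proof}

\begin{theorem}\label{th:keys}
Let $q$ be odd, and consider transposition programs all of whose keys have shifts.
\begin{enumerate}
\item If at most $k$ distinct shifts occur, the cost is at least $N^{1+1/k}/4$. For $k\ge2$, there is a program with at most $k$ automorphism keys and cost at most $(k+1)N\lceil N^{1/k}\rceil$.
\item If the shifts are among $\pm1$ and $5^{\pm2^j}$ for $j\ge0$, the cost is at least $(N/4)\log(N/2)$. There is such a program of cost $(N/2)\log N$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $g_0,\ldots,g_{k-1}$ be the shifts. The $N$ homomorphisms $\theta:G\to\RR/\ZZ$ give $N$ points $(\theta(g_i))_i$ of the torus $(\RR/\ZZ)^k$. Let $\Delta$ be their smallest pairwise distance in infinity norm. The open cubes of side $\Delta$ centered at these points are disjoint, so $N\Delta^k\le1$. By taking a difference, we obtain $\theta\ne0$ with $\|\theta(g_i)\|\le N^{-1/k}$ for all~$i$. Lemma~\ref{le:cut} gives the first lower bound.

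For the second one, define $\theta_i(\pm5^e)=e/2^i$ for $1\le i\le\log(N/2)$. We have $\theta_i(\pm1)=0$ and $\sum_i\|\theta_i(5^{\pm2^j})\|\le\sum_{i>j}2^{j-i}=1$. It suffices to sum the inequalities of Lemma~\ref{le:cut} over~$i$.

For the upper bounds, we evaluate Equation~\eqref{eq:trace} and write each $g$ as a product of available shifts, at the cost of one call per factor. In the second case, the sign of $g=\pm5^e$ and the binary expansion of $e$ give $(\log N)/2$ factors on average. In the first case, let $B=\lceil N^{1/k}\rceil$, and take
\[
g_i=5^{B^i}\quad\text{for }0\le i\le k-2,\qquad g_{k-1}=-5^{B^{k-1}}\enspace.
\]
Each $g\in G$ equals $g_{k-1}^\eta5^e$ with $\eta\in\{0,1\}$ and $0\le e<N/2$. Write $e=2dB^{k-1}+\sum_{i\le k-2}d_iB^i$ with non-negative integers such that $d_{k-2}<2B$ and $d_i<B$ for $i<k-2$. Then $2d<B/2$, and $g=g_{k-1}^{\eta+2d}\prod_{i\le k-2}g_i^{d_i}$ is a product of at most $(k+1)B$ shifts.
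\qed
\end{proof}

Programs with $k$ automorphism keys can thus reach cost $N(\log N)^{O(1)}$ if and only if $k=\Omega(\log N/\log\log N)$. The lightweight algorithm of~\cite{BCHPS26} is consistent with this: it stores three keys, but, following~\cite{LLKN23}, it derives a key for every shift before applying it to the data. Without that derivation, any three automorphism keys lead to at least $N^{4/3}/4$ key-switchings.

\end{document}
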